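# Short Proofs for Speed Scaling with a Solar Cell

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit deadline scheduling on a processor that draws power $s^\alpha$ at speed $s$, where $\alpha>1$, from an initially empty, unbounded battery that is recharged at a constant rate. Bansal, Chan and Pruhs used the KKT conditions to show that schedules of minimum recharge rate can be recognized in polynomial time. We give a short elementary proof: a piecewise constant schedule is optimal exactly when a certain graph has no closed walk of cost less than 1 through its first vertex. This can be tested with cubically many exact arithmetic operations, and it supplies a condition missing from the original test. We also reprove their two performance guarantees: YDS is 2-approximate, and BKP is constant competitive. Our bound for BKP is half of theirs.

## 1 Introduction

A processor can save energy by running slowly. In the model of Yao, Demers and Shenker [9], jobs have release times and deadlines, and the scheduler chooses speeds to minimize the total energy. For a device powered by a solar cell, it also matters when the energy is spent, because energy cannot be used before it is harvested. Bansal, Chan and Pruhs [1] therefore asked for the smallest recharge rate at which all deadlines can be met.

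The longest argument in [1] establishes that optimal schedules can be recognized efficiently. We treat this as the main theorem of that paper and give a simpler proof of it. We then give short proofs of its approximation and online theorems.

### 1.1 Related Results

For total energy, the offline algorithm YDS is optimal [9]. The online algorithm BKP is $2q^\alpha e^\alpha$-competitive [2], where throughout $q=\alpha/(\alpha-1)$.

For recharge rate, the three results of [1] that concern us are as follows.

- Optimality can be tested in polynomial time (Theorem 2 there). The proof writes a convex program, translates its KKT conditions into four structural properties, and rebuilds three families of multipliers from those properties. The test runs YDS on subintervals and solves a linear system.
- YDS is a 2-approximation (Theorem 3 there).
- BKP is $4q^\alpha e^\alpha$-competitive (Theorem 5 there). The proof combines the bound for YDS, the energy bound of [2], and a transformation of the instance.

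Barcelo, Kling, Nugent and Pruhs [3] gave a combinatorial algorithm for well-separated discrete speeds, with optimality conditions derived from linear programming duality. Their *distribution graph*, which records possible transfers of work, is the closest precursor of our graph.

Characterizing optimality by the absence of a profitable cycle, with shortest walks as the certificate, is a classical idea. For networks with gains it goes back to Onaga [6]; see the survey [8]. The use of Hardy–Littlewood inequalities to analyze BKP comes from [2].

### 1.2 Our Results

In Section 3 we prove the recognition theorem. As in [1], the given schedule is piecewise constant and arithmetic is exact. We represent moving work and drawing on the battery as arcs of one graph. A cheap closed walk improves the schedule, by one telescoping sum. If there is no such walk, the cheapest walks certify optimality, by the tangent inequality for $s^\alpha$. The proof needs no convex program, no KKT or duality theorem, and no facts about YDS. The test is one run of Bellman–Ford and needs no linear programming.

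The four properties of optimal schedules in [1, Lemma 2] follow in a few lines. We also show that, as worded there, they are not sufficient for optimality. Our criterion includes the missing condition.

In Section 4 we prove that YDS is 2-approximate. We keep the speed threshold of [1], and the gain here is modest: the lemma already used in Section 3 replaces their argument about YDS on subinstances.

In Section 5 we prove that BKP is $2q^\alpha e^\alpha$-competitive for recharge rate. We compare BKP directly with an arbitrary schedule, so none of the three ingredients of the original proof is needed.

No result of [1] is used. Besides the Bellman–Ford algorithm, we quote only that YDS minimizes total energy and that BKP meets all deadlines. Neither fact is needed for the main theorem.

### 1.3 Formal Problem Statement

Fix $\alpha>1$. There are $n\ge1$ jobs. Job $i$ has size $w_i>0$ and *window* $[r_i,d_i)$, where $0\le r_i<d_i$. A *schedule* $S$ chooses a job and a speed $s(t)\ge0$ at each time, measurably, so that each job $i$ receives work $w_i$, all within its window. Preemption is allowed. The speed is zero at idle times and at negative times.

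The battery starts empty and has no capacity limit. The energy used by time $t$, and the recharge rate that $S$ requires, are

$$E_S(t)=\int_0^t s^\alpha, \qquad R(S)=\sup_{t>0}\frac{E_S(t)}{t}.$$

A schedule is *optimal* if no schedule has a smaller rate. An algorithm is $\rho$-approximate, or $\rho$-competitive if it is online, when its rate is at most $\rho R(S)$ for every instance and every schedule $S$ of that instance.

A schedule is *piecewise constant* if it consists of finitely many pieces $[a,b)$, each running one job at one speed. The schedules we compare against need not be of this form.

## 2 Preliminaries

**The algorithm YDS.** YDS repeatedly finds an interval that maximizes the total size of the jobs whose windows it contains, divided by its length. It runs those jobs there at that speed, and then deletes the jobs and the interval. The result is piecewise constant and has minimum total energy [9]. Consequently, *each job runs only at the slowest times of its window*, since otherwise shifting a little of its work would save energy.

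**The algorithm BKP.** For $h>0$ let $J(t,h)=[t-(e-1)h,\;t+h]$, an interval of length $eh$. Let $w(t,h)$ be the total size of the jobs released by time $t$ whose windows lie in $J(t,h)$, and put

$$v(t)=\sup_{h>0}\frac{w(t,h)}{eh}.$$

Whenever work is pending, BKP runs a pending job of earliest deadline at speed $e\,v(t)$. It meets every deadline [2].

**Weighted energy.** Both offline proofs use the following standard consequence of convexity.

**Lemma 1.** *Let $X$ be a piecewise constant schedule with speed $x$, and let $c\ge0$ be a step function. Suppose that whenever $X$ runs a job at time $t$,*

$$c(t)\,x(t)^{\alpha-1}\le c(u)\,x(u)^{\alpha-1}\quad\text{for all $u$ in the window of that job.}\tag{1}$$

*Then $\int c\,x^\alpha\le\int c\,s^\alpha$ for the speed $s$ of every schedule.*

*Proof.* Charge $c(t)x(t)^{\alpha-1}$ per unit of work done at time $t$. By (1), $X$ pays the least possible amount for every job, so $\int c\,x^{\alpha-1}(s-x)\ge0$. Now multiply the tangent inequality $s^\alpha-x^\alpha\ge\alpha x^{\alpha-1}(s-x)$ by $c$ and integrate. □

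## 3 Recognizing Optimality

Let $X$ be a piecewise constant schedule and let $R=R(X)$. Choose times $0=\tau_0<\dots<\tau_m$ that include all release times, deadlines and changes of speed. *Slot* $j$ is $[\tau_{j-1},\tau_j)$, and $x_j$ is the speed in it. Since $E_X$ is linear on each slot and constant after $\tau_m$,

$$R=\max_{1\le j\le m} E_X(\tau_j)/\tau_j. \tag{2}$$

Call $j$ *tight* if it attains this maximum, that is, if the battery is empty at $\tau_j$.

A slot of length $\ell$ that does work $W$ at constant speed uses energy $\ell(W/\ell)^\alpha$. The marginal energy per unit of work in slot $j$ is therefore

$$p_j=\alpha x_j^{\alpha-1}.$$

This holds also for an idle slot, where $p_j=0$.

The *exchange graph* has vertices $1,\dots,m+1$, where $m+1$ stands for the time after $\tau_m$. Informally, an arc $j\to k$ of cost $\gamma$ says that one unit of energy needed at $j$ can be replaced by $\gamma$ units at $k$. There are three kinds of arcs.

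- A *work arc* $j\to k$ of cost $p_k/p_j$, whenever a job that receives positive work in slot $j$ has slot $k$ in its window. Here $p_j>0$.
- *Battery arcs* of cost 1. For each slot $j$ there is an arc $j+1\to j$, and if $j$ is not tight there is also an arc $j\to j+1$.
- One *free arc* $m+1\to1$ of cost 0.

The cost of a walk is the **product** of its arc costs. Walks may repeat arcs, and the empty walk has cost 1.

**Lemma 2.** *For a piecewise constant schedule $X$, the following are equivalent.*

*(a) $X$ is optimal.*

*(b) Every walk from vertex 1 to itself has cost at least 1.*

*(c) There are weights $1=c_1\ge c_2\ge\dots\ge c_{m+1}=0$ such that $c_j=c_{j+1}$ unless $j$ is tight, and $c_jp_j\le c_kp_k$ for every work arc $j\to k$.*

*Proof.* (a) ⇒ (b). Suppose that the walk $1=v_0,v_1,\dots,v_L=1$ has cost less than 1. Let $a_h$ be the cost of its first $h$ steps, so that $a_L<a_0=1$.

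For each step $h$ that is a work arc, move $\varepsilon a_{h-1}/p_{v_{h-1}}$ units of the corresponding job from slot $v_{h-1}$ to slot $v_h$. Run each slot at constant speed again. For small $\varepsilon>0$ the result is a schedule. To first order, move $h$ saves energy $\varepsilon a_{h-1}$ in slot $v_{h-1}$ and spends $\varepsilon a_h$ in slot $v_h$.

Fix a tight $j$. Put $b_h=a_h$ if $v_h\le j$, and $b_h=0$ otherwise. The energy used by time $\tau_j$ changes by

$$\varepsilon\sum_{\text{work steps }h}(b_h-b_{h-1})+o(\varepsilon).\tag{3}$$

Every other step has $b_h-b_{h-1}\ge0$. Indeed, if it starts beyond $j$, then $b_{h-1}=0$. Otherwise it is a battery arc, which stays in $\{1,\dots,j\}$ because $j$ is tight, and so $b_h=b_{h-1}$. The sum in (3) is therefore at most the sum over all steps, which is $b_L-b_0=a_L-1<0$.

Thus for small $\varepsilon$, the energy used by time $\tau_j$ falls below $R\tau_j$ for every tight $j$. By continuity it stays below $R\tau_j$ for every other $j$. By (2) the new schedule has a smaller rate, so $X$ is not optimal.

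(b) ⇒ (c). Let $c_j$ be the infimum of the costs of walks from $j$ to 1. Such walks exist, along battery arcs. Then $c_1=1$ by (b), and $c_{m+1}=0$ by the free arc. Every arc $j\to k$ of cost $\gamma$ gives $c_j\le\gamma c_k$. For the battery arcs and the work arcs, these inequalities are exactly the remaining conditions of (c).

(c) ⇒ (a). Let $c(t)$ equal $c_j$ on slot $j$ and 0 elsewhere. The condition on work arcs gives (1). The numbers $\beta_j=c_j-c_{j+1}$ are nonnegative, sum to 1, and vanish unless $j$ is tight. Moreover $c=\sum_j\beta_j\mathbf 1_{[0,\tau_j)}$. For any schedule $S$, Lemma 1 now gives

$$R\sum_j\beta_j\tau_j=\sum_j\beta_jE_X(\tau_j)=\int c\,x^\alpha\le\int c\,s^\alpha=\sum_j\beta_jE_S(\tau_j)\le R(S)\sum_j\beta_j\tau_j .$$

Hence $R\le R(S)$. □

**Theorem 1.** *Given a piecewise constant schedule with $N$ pieces, one can decide whether it is optimal with $O((n+N)^3)$ exact operations (arithmetic, comparisons and $\alpha$-th powers). For fixed integer $\alpha$ and rational data, the test also has polynomial bit complexity.*

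*Proof.* Take $m=O(n+N)$ slots, find the tight ones from (2), and build the exchange graph. Every vertex can reach vertex 1. So if an arc of cost 0 is reachable from vertex 1, then (b) fails.

Otherwise, (b) fails exactly when a cycle of cost less than 1 is reachable from vertex 1. In one direction, a closed walk decomposes into cycles. In the other, we can go to the cycle, traverse it sufficiently often, and return.

Under logarithms, this is the question of whether a negative cycle is reachable from a given vertex. The Bellman–Ford algorithm decides that in $O(m^3)$ operations [4]. We run it with products in place of sums, so no logarithms are computed. If each round uses the labels of the previous round, every label is a product of $O(m)$ arc costs. This gives the claim about bit complexity. □

This completes the proof of the main theorem. The two remarks below relate it to [1, Lemma 2].

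**Remark 1 (the four properties).** Let $X$ be optimal. The first property in [1] is feasibility at rate $R$. The other three follow from Lemma 2.

*There is a time $T>0$ at which the battery is empty and before which no job with a later deadline has run.* The vertices reachable from 1 form a prefix $\{1,\dots,z\}$. By (b) and the free arc, $z\le m$. No arc leaves this prefix, so $z$ is tight and $T=\tau_z$ has the stated property. Also $c_j>0$ for $j\le z$, since a walk of cost $\gamma$ from 1 to $j$ gives $1\le\gamma c_j$.

*Up to $T$, the schedule has YDS speeds between consecutive times of empty battery.* Cut $[0,T)$ into blocks at the ends of tight slots. Regard the work in one block as an instance, with windows restricted to the block. There $c$ is a positive constant, so by Lemma 1 this work is done with minimum energy. By strict convexity, its speed function is that of YDS.

*Up to $T$, the speeds of jobs change between blocks by common multipliers.* If a job runs in slots $j<k\le z$, then $c_jp_j=c_kp_k$. Hence $x_k/x_j$ is the product of the numbers $(c_l/c_{l+1})^{1/(\alpha-1)}\ge1$ over the tight $l$ with $j\le l<k$.

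**Remark 2 (the missing condition).** The last property concerns a job that *runs* in two blocks. Condition (c) also constrains a job that runs in one block and is merely *available* in another. This cannot be omitted.

Take $\alpha=2$, a job of size 1 with window $[0,2)$, and a job of size 2 with window $[4,5)$. Run the first at speed 1 on $[0,1)$ and the second at speed 2. The rate is 1, the only possible $T$ is 5, and the blocks are $[0,1)$ and $[1,5)$. Each block does its work with minimum energy and no job runs in both, so all four properties hold. Yet spreading the first job over $[0,2)$ lowers the rate to $9/10$. With unit slots, our test detects this through the walk $1\to2\to1$, which has cost 0.

The conditions in [3] for discrete speeds do take available jobs into account.

## 4 The Approximation Ratio of YDS

Following [1], we separate the times at which YDS draws more power than the competing recharge rate from the remaining times. We show that each part alone could be powered at that rate.

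**Theorem 2.** *YDS is 2-approximate for recharge rate.*

*Proof.* Let $y$ be the speed of YDS, and let $S$ be a schedule of finite rate $R>0$. Call a time $t$ *fast* if $y(t)^\alpha>R$, and let $F(t)$ be the energy that YDS uses at fast times before $t$. The other times before $t$ use energy at most $Rt$, so it suffices to prove $F(t)\le Rt$.

The function $F(t)-Rt$ is continuous and eventually decreasing, so it has a maximum at some $u\ge0$. It increases just after any fast time, so $u$ is not fast.

Let $c$ be the indicator of the fast times before $u$. YDS runs each job at the slowest times of its window. So if it runs a job at a time where $c=1$, the whole window is fast. That window cannot contain $u$, and hence $c=1$ throughout it. Thus (1) holds for YDS where $c(t)=1$, and it holds trivially where $c(t)=0$. By Lemma 1,

$$F(u)=\int c\,y^\alpha\le\int c\,s^\alpha\le E_S(u)\le Ru .$$

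The maximum of $F(t)-Rt$ is therefore at most 0. □

## 5 The Online Algorithm BKP

For measurable $f\ge0$ on the real line, let

$$M_+f(t)=\sup_{h>0}\frac1h\int_t^{t+h}f,\qquad M_-f(t)=\sup_{h>0}\frac1h\int_{t-h}^{t}f .$$

We use the one-sided maximal inequality of Hardy and Littlewood [5]. For completeness we include the standard proof, based on the rising sun argument of Riesz [7].

**Lemma 3.** $\int(M_\pm f)^\alpha\le q^\alpha\int f^\alpha$.

*Proof.* By symmetry, consider $g=M_+f$. By monotone convergence we may assume that $f$ is bounded and has bounded support. Then $g$ is bounded and $O(1/|t|)$, so $\int g^\alpha<\infty$.

For $\lambda>0$ let $\Phi(t)=\int_{-\infty}^tf-\lambda t$. The set $U=\{g>\lambda\}$ consists of those $t$ with $\Phi(u)>\Phi(t)$ for some $u>t$. It is bounded and open. Let $t$ lie in a component $(a,b)$ of $U$, and let $z$ maximize $\Phi$ on $[t,\infty)$. Then $z\notin U$, so $z\ge b$. Since $b\notin U$, we get $\Phi(t)\le\Phi(z)\le\Phi(b)$. Letting $t\to a$ gives $\lambda(b-a)\le\int_a^bf$.

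Summing over components gives $\lambda\,|\{g>\lambda\}|\le\int_{\{g>\lambda\}}f$. Multiply by $\alpha\lambda^{\alpha-2}$, integrate over $\lambda>0$, and apply Hölder's inequality:

$$\|g\|_\alpha^\alpha\le q\int f g^{\alpha-1}\le q\,\|f\|_\alpha\|g\|_\alpha^{\alpha-1}.$$

Hence $\|g\|_\alpha\le q\|f\|_\alpha$. □

An interval that BKP inspects before time $T$ either reaches back to time 0 or ends before a fixed multiple of $T$. The recharge rate controls the first kind directly, and Lemma 3 controls the second.

**Theorem 3.** *BKP is $2\left(\frac{\alpha}{\alpha-1}\right)^\alpha e^\alpha$-competitive for recharge rate.*

*Proof.* Let $S$ be a schedule with speed $s$ and finite rate $R$. Fix $T>0$, and put $\kappa=e/(e-1)$ and $f=s\cdot\mathbf 1_{[0,\kappa T]}$. Then $\int f^\alpha\le\kappa RT$.

Let $0\le t\le T$ and $h>0$. The schedule $S$ does all the work counted by $w(t,h)$ inside $J(t,h)$. So $w(t,h)/(eh)$ is at most the average $A$ of $s$ over $J(t,h)$. There are two cases.

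- If $t\le(e-1)h$, then $t+h\le eh$. Jensen's inequality gives $A^\alpha\le E_S(t+h)/(eh)\le R$.
- Otherwise $t+h<\kappa t\le\kappa T$, so $s=f$ on $J(t,h)$. Splitting this interval at $t$ gives $A\le(1-\frac1e)M_-f(t)+\frac1eM_+f(t)$.

Combining the cases and using convexity,

$$v(t)^\alpha\le R+\left(1-\tfrac1e\right)(M_-f(t))^\alpha+\tfrac1e\,(M_+f(t))^\alpha .$$

Integrating over $[0,T]$ and applying Lemma 3, we obtain

$$E_{\mathrm{BKP}}(T)\le e^\alpha\int_0^Tv^\alpha\le e^\alpha(1+\kappa q^\alpha)\,RT .$$

Finally, $q^\alpha=(1-1/\alpha)^{-\alpha}>e$, so $1+\kappa q^\alpha<\left(\frac1e+\frac e{e-1}\right)q^\alpha<2q^\alpha$. □
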